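# Deep Neural Collapse Is Provably Optimal for Three Classes and up to Three Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep neural collapse (DNC) is the tendency of the last layers of a trained classifier to represent each class by a single vector, with different classes orthogonal and the weights aligned to them. In the deep unconstrained features model with ReLU activations, its global optimality has been established unconditionally only for two classes. For more classes, the available positive result covers two layers and assumes a nuclear norm identity at the optimum. We prove that, for three classes and two or three layers, every global optimum exhibits DNC. The result makes no assumption on the optimum and holds for all widths of at least three. It requires an explicit bound on the product of the regularization parameters, which is within a factor of six of the best possible. The proof rests on a quadratic inequality for a single ReLU neuron evaluated on three inputs.

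## 1 Introduction

Papyan, Han and Donoho [1] observed that the last layer of a well-trained classifier has a rigid geometry, which they named neural collapse. Samples of one class share a feature vector, the class vectors are maximally spread out, and the classifier aligns with them. Similar behavior was later measured in earlier layers [2]. The usual setting for its analysis is the unconstrained features model [3, 4], where the output of the backbone is a free variable.

Súkeník, Mondelli and Lampert [5] placed $L$ layers, separated by ReLUs, on top of the free features. In this deep unconstrained features model (DUFM), they proved that every global optimum exhibits DNC when there are $K=2$ classes and the regularization is below a threshold. They left $K>2$ open and identified an obstacle: as soon as a matrix has three rows and three columns, the ReLU can increase its nuclear norm. With three layers there is a second obstacle. A ReLU can turn a matrix of rank two into one of rank three, so a network can fit three classes through a cheaper two-dimensional layer.

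We show that neither effect is strong enough to displace DNC when $K=3$, $L\le 3$ and the regularization satisfies an explicit bound (Section 4). To our knowledge, this is the first unconditional proof that DNC is globally optimal in the ReLU DUFM with more than two classes.

We also obtain two smaller results. For all $K$ and $L$, the optimal unconstrained features of a class agree up to sign. For three sufficiently wide layers, DNC is not optimal from eight classes on.

## 2 Related work

For one layer, the global optimality of neural collapse is known under the cross-entropy loss [6] and the square loss [7]. Dang et al. [8] treat any number of linear layers under the square loss.

For two layers with a ReLU between them, Tirer and Bruna [9, Theorem 4.2] obtain collapse for every $K$. They assume that the ReLU preserves the nuclear norm of the optimal features, and they support this assumption by experiments. The theorem of [5] removes the assumption and allows any depth, for $K=2$.

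Later work on the same model gives negative results for the orthogonality of the classes. Súkeník, Lampert and Mondelli [10] construct low-rank solutions that beat DNC when $K\ge6$, $L\ge4$ or $K\ge10$, $L=3$. They observe the same numerically when $K\ge3$, $L\ge4$ or $K\ge7$, $L=3$. They also prove that within-class variability vanishes in the last layer, and that it is small in earlier layers for a smoothed ReLU.

Low-rank bias under the cross-entropy loss is studied in [11, 12]. For residual architectures, [13] proves approximate collapse at large depth. None of these works decides whether DNC is optimal in the DUFM for $K=3$ and $L\le3$.

## 3 Preliminaries

**Notation.** There are $K$ classes with $n$ samples each, $N=Kn$, and the label matrix is $Y=I_K\otimes\mathbf 1_n^T$. The free features are $H_1\in\mathbb R^{d_1\times N}$. The weights are $W_l\in\mathbb R^{d_{l+1}\times d_l}$ for $1\le l\le L$, where $L\ge2$ and $d_{L+1}=K$. With $\sigma$ the entrywise ReLU, we set $H_2=W_1H_1$ and $H_{l+1}=W_l\sigma(H_l)$ for $l\ge2$. The output is $H_{L+1}$.

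The Euclidean norm is $|\cdot|$. We use two standard descriptions of the nuclear norm:

$$
\|Z\|_*=\max_{\|Q\|_{op}\le1}\langle Q,Z\rangle=\min_{UV=Z}\tfrac12\left(\|U\|_F^2+\|V\|_F^2\right).\tag{1}
$$

The minimum is attained, with $\|U\|_F=\|V\|_F$, whenever the inner dimension is at least the rank of $Z$.

**Deep neural collapse.** We use the bias-free formulation of [5].

**Definition 1.** The three collapse properties at layer $l$ are as follows. The first two may refer to either $H_l$ or $\sigma(H_l)$.

- **DNC1:** columns that belong to the same class are equal.
- **DNC2:** the class means are orthogonal and have the same non-zero norm.
- **DNC3:** each row of $W_l$ is a multiple of a class mean of $\sigma(H_l)$.

**Deep unconstrained features model.**

**Definition 2.** For positive $\lambda_{H_1},\lambda_{W_1},\dots,\lambda_{W_L}$, the $L$-DUFM is the problem

$$
\min_{H_1,W_1,\dots,W_L}\ \frac1{2N}\|H_{L+1}-Y\|_F^2+\frac{\lambda_{H_1}}2\|H_1\|_F^2+\sum_{l=1}^L\frac{\lambda_{W_l}}2\|W_l\|_F^2.\tag{2}
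$$

The objective is continuous and coercive, so global minimizers exist. We write

$$
\Lambda=n\lambda_{H_1}\lambda_{W_1}\cdots\lambda_{W_L},\qquad \Lambda_*(K,L)=\frac{(L-1)^{L-1}}{K^{L+1}L^{2L}}.
$$

In this notation, [5] proves DNC for $K=2$ and $\Lambda<\Lambda_*(2,L)$.

## 4 Optimality of deep neural collapse for three classes

**Theorem 3.** *Let $K=3$, $L\in\{2,3\}$ and $d_1,\dots,d_L\ge3$. Suppose that*

$$
\Lambda\le\theta_L\,\Lambda_*(3,L),\qquad\text{where}\quad\theta_2=\frac{32}{81}>\frac13,\quad\theta_3=\frac{2916}{15625}>\frac16.\tag{3}
$$

*Then every global minimizer of (2) has the following properties:*

- *DNC1 holds at every layer, before and after the ReLU.*
- *DNC2 holds for $\sigma(H_l)$, $2\le l\le L$, and also for $H_3$ when $L=3$.*
- *DNC3 holds for $2\le l\le L$.*

*Moreover, let $u$ be the unique solution in $[\frac{L-1}L,1)$ of $u^{L-1}(1-u)^{L+1}=3^{L+1}\Lambda$. The output of every minimizer is $uY$, and the optimal value is $\frac12(1-u)(1+Lu)$.*

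These are the same collapse properties that [5] obtains for two classes. For $L=2$, the theorem gives the three-class conclusion of [9] under (3), without the nuclear norm assumption. For $L=3$, we know of no earlier positive global result with more than two classes.

Condition (3) is mild. With $n=50$, it allows a common weight decay of $0.02$, forty times the value in the main DUFM experiments of [5]. It is also tight up to the constant $\theta_L$, since DNC is never optimal for $\Lambda>\Lambda_*$ (Proposition 10). Unlike the two-class theorem, however, ours does not reach the threshold: we do not decide the range $\theta_L\Lambda_*<\Lambda\le\Lambda_*$.

### 4.1 Proof sketch for Theorem 3

The argument has four steps. We state the lemmas here and give all proofs in Appendix A.

**Step 1: one sample per class.** Let $\mu=K\Lambda^{1/(L+1)}$. For $W_0\in\mathbb R^{d_1\times K}$, define

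$$
J=\|F-I_K\|_F^2+\mu\sum_{l=0}^L\|W_l\|_F^2,\qquad F=W_L\sigma(\cdots W_2\sigma(W_1W_0)).\tag{4}
$$

**Lemma 4.** *Let $K$, $L$ and the widths be arbitrary. The optimal value of (2) is $\min J/(2K)$. Given a global minimizer of (2), any choice of one column of $H_1$ per class yields a minimizer of $J$, after positive rescalings of the matrices that preserve the output. Moreover, any two columns of $H_1$ from the same class agree up to sign.*

The reduction is the column-exchange argument of [5]. The last claim combines that argument with the usual balancedness of two adjacent linear factors.

**Step 2: two layers.** From now on, $Z$ is a matrix with three columns, and

$$
X=\sigma(Z),\qquad G=X^TX,\qquad\nu=\|Z\|_*.
$$

The columns of $X$ are $x_1,x_2,x_3$, and the eigenvalues of $G$ are $s_1^2\ge s_2^2\ge s_3^2$, with $s_i\ge0$. The inequality $\nu\ge s_1+s_2+s_3$ is false [5, Appendix B], but two weaker ones hold.

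**Lemma 5.** *We have $\nu\ge s_1+s_2$ and $\nu\ge3(s_1s_2s_3)^{1/3}$.*

For $L=2$, the first bound excludes a small $s_3$. The second then forces $s_1=s_2=s_3$.

**Step 3: three layers.** Call a positive definite $3\times3$ matrix $R$ a *certificate* for $X$ if

$$
|R\,\sigma(X^Tw)|\le|w|\quad\text{and}\quad|RX^Tw|\le|w|\qquad\text{for all }w.
$$

The first condition is the dual constraint from convex formulations of two-layer ReLU networks [14]. It bounds from below the cost of any two layers placed on top of $X$. The second condition says that $G\preceq R^{-2}$.

In a linear network one would take $R=G^{-1/2}$, but this matrix can violate the first condition. To find a replacement, we use one class as a pivot. For a matrix $V$ with columns $v_1,v_2,v_3$ and $v_2\ne0$, define the *pivot parameters*

$$
c=|v_2|,\qquad b_i=\sigma(\langle v_i,v_2\rangle)/c,\qquad\ell_i=\sqrt{|v_i|^2-b_i^2}\qquad(i=1,3).
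$$

When $\ell_1,\ell_3>0$, define for $a\in\mathbb R^3$

$$
\xi_2=\frac{a_2}c,\qquad\xi_i=\frac{a_i-b_i\xi_2}{\ell_i}\quad(i=1,3),\qquad q_\tau(a)=\xi_1^2+\xi_2^2+\xi_3^2+\tau\xi_1\xi_3.
$$

If $V$ is entrywise non-negative, we also set

$$
t=\frac{b_1b_3-\langle v_1,v_3\rangle}{\ell_1\ell_3}\in[-1,1].
$$

Then $-t$ is the cosine between the components of $v_1$ and $v_3$ orthogonal to $v_2$. Non-negativity gives

$$
b_1b_3\ge t\,\ell_1\ell_3.\tag{5}
$$

The key lemma is the following.

**Lemma 6.** *If $c,\ell_1,\ell_3>0$, there is $\tau\in[-1,1]$ such that $q_\tau(\sigma(V^Tw))\le|w|^2$ for all $w$. If $V$ is non-negative, one can take $\tau=2t/(1+|t|)$, and then also $q_\tau(V^Tw)\le|w|^2$ for all $w$.*

We apply it to both ReLU layers. At the first, it gives a bound on $\nu$ that stays useful as $t\to1$, where $X$ approaches rank two and the determinant bound of Lemma 5 degenerates.

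**Lemma 7.** *Let $X$ have rank three and pivot parameters $c,b_i,\ell_i$, with $t\ge0$. Then*
$$(\nu/3)^6\ge(8/9)^t(c\,\ell_1\ell_3)^2.$$

At the second, it supplies the certificate.

**Lemma 8.** *If $X$ has rank three, it has a certificate whose eigenvalues $r_1,r_2,r_3$ satisfy*

$$
\sum_ir_i^{-2}\le\frac43\nu^2,\qquad\Big(\frac\nu3\Big)^6(r_1r_2r_3)^2\ge\max\left\{\frac23,\ \frac{27r_1r_2r_3}{(r_1+r_2+r_3)^3}\right\}.\tag{6}
$$

The certificate reduces the lower bound on $J$ to an inequality in four scalars. For $x>0$, put

$$
D(x)=x-1-\log x,\qquad\bar x=\min\{x,5\},\qquad\varphi(x)=(\bar x-1)-\tfrac18(\bar x-1)^2.
$$

**Lemma 9.** *If positive numbers $r_1,r_2,r_3,\nu$ satisfy (6), then*

$$
\sum_i\varphi(r_i)+\nu-3\ \ge\ \frac1{100}\min\Big\{1,\ D(\nu/3)+\sum_iD(r_i)\Big\}.
$$

The equality cases then give DNC2 and DNC3.

**Step 4: DNC1.** It remains to remove the sign in Lemma 4. By DNC2 and DNC3, a sign-flipped feature would be mapped to zero by the second layer, which contradicts its optimality.

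### 4.2 Limits of the result

Call a point *collapsed* if DNC1 and DNC2 hold for $\sigma(H_l)$ for all $2\le l\le L$.

**Proposition 10.** *Let $d_l\ge K$ for all $l$. No global minimizer of (2) is collapsed in any of the following cases:*

- *(a) $\Lambda>\Lambda_*(K,L)$;*
- *(b) $L=3$, $K\ge8$ and $d_3\ge K+8$;*
- *(c) $K=3$ and $L\ge4$.*

Part (b) lowers the bound $K\ge10$ of [10], at the price of eight more neurons. Part (c) was observed numerically in [10]. We include its short verification only to show that the depth restriction in Theorem 3 is necessary. Both constructions use the idea of [10] of keeping the rank low until the last ReLU. The proof is in Appendix B.

## 5 Conclusion

The global optimality of DNC in the ReLU DUFM extends from two classes to three, for two and three layers, under an explicit condition on the regularization.

Three questions remain:

1. Can $\theta_L$ be replaced by $1$, and is zero the only minimizer above $\Lambda_*$, as it is for two classes?
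2. Is DNC optimal under weak regularization for $L=3$ and $4\le K\le7$?
3. Can the sign in Lemma 4 be removed for all $K$ and $L$?

## References

[1] V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.

[2] A. Rangamani, M. Lindegaard, T. Galanti, T. Poggio. Feature learning in deep classifiers through intermediate neural collapse. ICML, 2023.

[3] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

[4] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. PNAS, 2021.

[5] P. Súkeník, M. Mondelli, C. Lampert. Deep neural collapse is provably optimal for the deep unconstrained features model. NeurIPS, 2023. arXiv:2305.13165.

[6] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. NeurIPS, 2021.

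[7] J. Zhou et al. On the optimization landscape of neural collapse under MSE loss: Global optimality with unconstrained features. ICML, 2022.

[8] H. Dang et al. Neural collapse in deep linear networks: From balanced to imbalanced data. ICML, 2023.

[9] T. Tirer, J. Bruna. Extended unconstrained features model for exploring deep neural collapse. ICML, 2022.

[10] P. Súkeník, C. Lampert, M. Mondelli. Neural collapse versus low-rank bias: Is deep neural collapse really optimal? NeurIPS, 2024. arXiv:2405.14468.

[11] C. Garrod, J. Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169.

[12] C. Garrod, J. Keating, C. Thrampoulidis. The implicit bias of depth: From neural collapse to softmax codes. arXiv:2605.23087.

[13] P. Súkeník, C. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239.

[14] A. Sahiner, T. Ergen, J. Pauly, M. Pilanci. Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms. ICLR, 2021.

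[15] A. Beurling, J. Deny. Espaces de Dirichlet I. Le cas élémentaire. Acta Mathematica, 1958.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

Fix the weights of a global minimizer. Up to a constant, (2) is a sum over the columns of $H_1$, and columns of the same class enter through the same function. Each column must minimize its function. Overwriting a column with another one from its class therefore gives another global minimizer.

In particular, we may choose one column per class, collect these in a matrix $\bar H$, and repeat each of them $n$ times. Put $\lambda=\Lambda^{1/(L+1)}$, set $W_0=\sqrt{n\lambda_{H_1}/\lambda}\,\bar H$, and multiply each $W_l$ by $\sqrt{\lambda_{W_l}/\lambda}$. These factors have product one, so the output is unchanged. On all points with repeated columns, this change of variables turns (2) into $J/(2K)$. The first two claims follow.

For symmetric $S$, replacing $(W_1,H_1)$ by $(W_1e^{-\varepsilon S},e^{\varepsilon S}H_1)$ leaves the output unchanged. Differentiating the penalty at $\varepsilon=0$ shows that every global minimizer satisfies

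$$
\lambda_{H_1}H_1H_1^T=\lambda_{W_1}W_1^TW_1.
$$

Let $h,h'$ be columns from the same class. Overwriting $h'$ with $h$ gives a minimizer with the same $W_1$. Hence $hh^T=h'h'^T$, that is, $h'=\pm h$. ∎

### A.2 Proof of Lemma 5

Let $C$ be a $3\times3$ matrix with non-positive off-diagonal entries. The $i$-th columns of $X$ and $\sigma(-Z)$ have disjoint supports, so $\langle XC,\sigma(-Z)\rangle\le0$. This is the sign argument behind the Beurling–Deny criterion [15]. Since $Z=X-\sigma(-Z)$, formula (1) gives

$$
\|XC\|_{op}\le1\quad\Longrightarrow\quad\nu\ge\langle XC,Z\rangle\ge\langle XC,X\rangle.\tag{7}
$$

*First bound.* If $s_2=0$, then $\nu\ge\|Z\|_F\ge\|X\|_F=s_1$. Otherwise, by Perron–Frobenius, $G$ has a non-negative unit eigenvector $p$ with eigenvalue $s_1^2$. Take

$$
C=s_2^{-1}I-(s_2^{-1}-s_1^{-1})pp^T.
$$

The singular values of $XC$ are $1,1,s_3/s_2$, and $\langle XC,X\rangle=s_1+s_2+s_3^2/s_2$. Now apply (7).

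*Second bound.* We may assume that $X$ has rank three. Let $k_{ij}\in[0,1)$ be the cosine between $x_i$ and $x_j$, and relabel the columns so that $k_{13}$ is the smallest. The coefficients of the projection of $x_2$ onto $\operatorname{span}(x_1,x_3)$ are positive multiples of $k_{12}-k_{13}k_{23}$ and $k_{23}-k_{13}k_{12}$. Both are non-negative.

Gram–Schmidt in the order $x_1,x_3,x_2$ thus produces a matrix $XC$ with orthonormal columns, where $C$ has non-positive off-diagonal entries. The quantity $\langle XC,X\rangle$ is the sum of the three residual norms, whose product is $\sqrt{\det G}=s_1s_2s_3$. Conclude by (7) and the AM–GM inequality. ∎

### A.3 Proof of Lemma 6

Use orthonormal coordinates whose first axis is $v_2/c$. Write $w=(w_0,w')$ and $v_i=(\beta_i,v_i')$ for $i=1,3$, so that $b_i=\sigma(\beta_i)$. Define

$$
\tilde w=(\sigma(-w_0),w'),\qquad\tilde v_i=(\sigma(-\beta_i),v_i')/\ell_i,\qquad y_i=\langle\tilde w,\tilde v_i\rangle.
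$$

The $\tilde v_i$ are unit vectors. For $a=\sigma(V^Tw)$ we have $\xi_2=\sigma(w_0)$, and hence $\xi_2^2+|\tilde w|^2=|w|^2$.

We claim that $\xi_i$ lies between $0$ and $y_i$ for $i=1,3$. There are three cases.

- If $\beta_i,w_0>0$, then $\ell_i\xi_i=\max\{\ell_iy_i,-\beta_iw_0\}$.
- If $\beta_i,w_0<0$, then $\xi_i=\sigma(y_i)$.
- If $\beta_iw_0\le0$, then $\ell_i\xi_i=\sigma(\beta_iw_0+\ell_iy_i)\in[0,\sigma(\ell_iy_i)]$.

This proves the claim.

Set $t=-\langle\tilde v_1,\tilde v_3\rangle$, which agrees with the earlier definition when $V$ is non-negative, and let $\tau=2t/(1+|t|)$. The function $x^2+y^2+\tau xy$ is convex. Its value at $(\xi_1,\xi_3)$ is therefore at most its largest value at the corners $(0,0)$, $(y_1,0)$, $(0,y_3)$, $(y_1,y_3)$. The first three values are at most $|\tilde w|^2$. The fourth is

$$
\frac{2+\tau}4\langle\tilde w,\tilde v_1+\tilde v_3\rangle^2+\frac{2-\tau}4\langle\tilde w,\tilde v_1-\tilde v_3\rangle^2.
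$$

The vectors $\tilde v_1\pm\tilde v_3$ are orthogonal and have squared norms $2(1\mp t)$. So the fourth value is also at most $|\tilde w|^2$, provided that

$$
(2+\tau)(1-t)\le2,\qquad(2-\tau)(1+t)\le2.
$$

For $t\ge0$, the second is an equality and the first reads $(1+2t)(1-t)\le1+t$, which holds. The case $t<0$ is symmetric. Hence $q_\tau(a)\le|w|^2$.

Finally, let $V$ be non-negative and $a=V^Tw$. Then $(\xi_1,\xi_2,\xi_3)=(y_1,w_0,y_3)$. The $\tilde v_i$ now have first coordinate zero, so the fourth value is at most $|w'|^2$. Again $q_\tau(a)\le|w|^2$. ∎

### A.4 Proof of Lemma 7

By (1), write $Z=UV$ with $2\nu=\|U\|_F^2+\|V\|_F^2$. Let $\hat c,\hat b_i,\hat\ell_i$ be the pivot parameters of $V$. Since $\sigma(UV)$ has rank three, $v_2\neq0$ and neither $v_1$ nor $v_3$ is a non-negative multiple of $v_2$. Thus $\hat c,\hat\ell_1,\hat\ell_3>0$, and Lemma 6 applies to $V$ with some $\hat\tau\in[-1,1]$. Set

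$$
\gamma=\frac c{\hat c},\quad\ell=\sqrt{\ell_1\ell_3},\quad f=\sqrt{\hat\ell_1\hat\ell_3},\quad g=\frac\ell f,\quad j_i=\frac{\hat b_i}{\hat\ell_i}\ge0,\quad m_i=\frac{b_i}{\hat\ell_i}-\gamma j_i,
$$

and let $j=(j_1+j_3)/2$ and $m=(m_1+m_3)/2$.

*A bound on $U$.* Write $x_i=b_ix_2/c+x_i'$ with $x_i'\perp x_2$. Then $|x_i'|=\ell_i$ and $\langle x_1',x_3'\rangle=-t\ell^2$. Apply Lemma 6 to each row of $U$. Collected over the rows, the values of $\xi_2$ form the vector $x_2/\hat c$, and those of $\xi_i$ form $m_ix_2/c+x_i'/\hat\ell_i$. Summing gives

$$
\begin{aligned}
\|U\|_F^2&\ge\gamma^2+\frac{\ell_1^2}{\hat\ell_1^2}+\frac{\ell_3^2}{\hat\ell_3^2}-\hat\tau tg^2+m_1^2+m_3^2+\hat\tau m_1m_3\\
&\ge\gamma^2+(2-\hat\tau t)g^2+(2+\hat\tau)m^2.
\end{aligned}
$$

By AM–GM and (5), $m+\gamma j\ge\sqrt{b_1b_3}/f\ge\sqrt t\,g$. Let $m_0=\sigma(\sqrt t\,g-\gamma j)$. Then

$$
m^2\ge m_0^2,\qquad m_0^2\le tg^2,\qquad m_0+\gamma j\ge\sqrt t\,g.
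$$

After replacing $m$ by $m_0$, the lower bound is non-increasing in $\hat\tau$. Therefore

$$
\|U\|_F^2\ge\gamma^2+(2-t)g^2+3m_0^2.\tag{8}
$$

*A bound on $V$.* By AM–GM,

$$
\|V\|_F^2=\hat c^2+\sum_{i=1,3}\hat\ell_i^2(1+j_i^2)\ge\hat c^2+2f^2\sqrt{(1-j_1j_3)^2+4j^2}.\tag{9}
$$

**Case 1: $j>1$.** By (8) and (9), $2\nu\ge\hat c^2+\gamma^2+4f^2+g^2\ge2c+4\ell$. Hence $(\nu/3)^3\ge c\ell^2$, which suffices.

**Case 2: $j\le1$.** Now $j_1j_3\le j^2\le1$, so the square root in (9) is at least $1+j^2$. Add (8) and (9), and split the sum into four pairs:

$$
\begin{aligned}
2\nu\ge{}&\Big[\hat c^2+\big(1-\tfrac{3t}8\big)\gamma^2\Big]+\Big[\big(2-\tfrac t4\big)f^2+(2-t)g^2\Big]\\
&+\Big[2f^2j^2+\tfrac{3t}8\gamma^2\Big]+\Big[3m_0^2+\tfrac t4f^2\Big].
\end{aligned}
$$

Apply AM–GM to each pair. The last two together are at least $\sqrt{3t}\,f(\gamma j+m_0)\ge\sqrt3\,t\ell$. We obtain $\nu\ge\alpha c+2\beta\ell$, where

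$$
\alpha=\sqrt{1-\tfrac{3t}8},\qquad\beta=\sqrt{\big(1-\tfrac t8\big)\big(1-\tfrac t2\big)}+\tfrac{\sqrt3}4t.
$$

Consequently $(\nu/3)^6\ge\alpha^2\beta^4(c\,\ell_1\ell_3)^2$.

Both $\alpha$ and $\beta$ are positive and concave in $t\in[0,1]$, so $\log(\alpha^2\beta^4)$ is concave. At $t=0$ we have $\alpha^2\beta^4=1$. At $t=1$,

$$
\alpha^2\beta^4=\frac58\left(\frac{\sqrt7+\sqrt3}4\right)^4=\frac{5(23+5\sqrt{21})}{256}>0.896>\frac89.
$$

Hence $\alpha^2\beta^4\ge(8/9)^t$ on $[0,1]$. ∎

### A.5 Proof of Lemma 8

Note first that $\operatorname{tr}G\le\|Z\|_F^2\le\nu^2$.

**Case 1: $G^{-1}$ has no positive off-diagonal entry.** Take $R=G^{-1/2}$ and let $z=X^Tw$. Since $XG^{-1}X^T$ is an orthogonal projection, $|Rz|\le|w|$. The vectors $\sigma(z)$ and $\sigma(-z)$ have disjoint supports, so $\sigma(z)^TG^{-1}\sigma(-z)\le0$. Expanding $z=\sigma(z)-\sigma(-z)$ gives $|R\sigma(z)|\le|Rz|$. Thus $R$ is a certificate.

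We have $\sum_ir_i^{-2}=\operatorname{tr}G\le\nu^2$, and $(\nu/3)^3r_1r_2r_3\ge1$ by Lemma 5. The maximum in (6) is at most one, so (6) holds.

**Case 2: some off-diagonal entry is positive.** Relabel the columns so that $(G^{-1})_{13}>0$. In terms of the pivot parameters of $X$,

$$
(G^{-1})_{13}\det G=G_{12}G_{23}-G_{13}G_{22}=c^2\ell_1\ell_3\,t.
$$

So $0<t\le1$, and $\tau=2t/(1+t)$ lies in $[t,1]$. Let $R$ be the positive definite matrix with $|Ra|^2=q_\tau(a)$. It is a certificate by Lemma 6.

Inverting the quadratic form, using $a_2=c\xi_2$ and $a_i=b_i\xi_2+\ell_i\xi_i$, gives

$$
\operatorname{tr}R^{-2}=c^2+b_1^2+b_3^2+\frac{\ell_1^2+\ell_3^2}{1-\tau^2/4}\le\frac43\operatorname{tr}G.
$$

This is the first inequality in (6).

Next, $(\det R)^2=(1-\tau^2/4)/(c\,\ell_1\ell_3)^2$. Since $(1+t)^2\ge4t$, we have $1-\tau^2/4\ge1-t/4\ge(3/4)^t$. Lemma 7 now yields

$$
(\nu/3)^6(\det R)^2\ge(2/3)^t\ge2/3.\tag{10}
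$$

It remains to show that $(\operatorname{tr}R)^3\ge27(3/2)^t\det R$. Let $b=(b_1,b_3)^T$, and let $S$ be the positive definite matrix with

$$
S^2=\begin{pmatrix}\ell_1^{-2}&\frac{\tau}{2\ell_1\ell_3}\\[2pt] \frac{\tau}{2\ell_1\ell_3}&\ell_3^{-2}\end{pmatrix}.
$$

In the coordinate order $(a_2,a_1,a_3)$,

$$
R^2=T^TT,\qquad T=\begin{pmatrix}1/c&0\\-Sb/c&S\end{pmatrix}.
$$

Thus $\operatorname{tr}R=\|T\|_*$ and $\det R=\det S/c$. Put $\omega=|Sb|$. By AM–GM and (5),

$$
\omega^2\ge(2+\tau)\frac{b_1b_3}{\ell_1\ell_3}\ge(2+t)t,
$$

so $\sqrt{1+\omega^2}\ge1+t$.

Conjugate $T$ by a rotation of the last two coordinates that sends $-Sb$ to $(\omega,0)^T$. Let $p_1,p_2>0$ be the diagonal entries of the rotated $S$, so that $p_1p_2\ge\det S$. By (1), the nuclear norm of a matrix is at least the sum of the nuclear norms of its diagonal blocks. A $2\times2$ matrix $A$ satisfies $\|A\|_*^2=\|A\|_F^2+2|\det A|$. Therefore

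$$
\begin{aligned}
\operatorname{tr}R&\ge\sqrt{\frac{1+\omega^2}{c^2}+p_1^2+\frac{2p_1}c}+p_2\\
&\ge2\sqrt{\Big(1+\frac t2\Big)\frac{p_1}c}+p_2\ \ge\ 3\Big(\big(1+\tfrac t2\big)\det R\Big)^{1/3}.
\end{aligned}
$$

Since $1+t/2\ge(3/2)^t$, this and (10) give the second inequality in (6). ∎

### A.6 Proof of Lemma 9

Assume that $r_1$ is the largest of the $r_i$. Denote the left-hand side by $E$, and set $\delta(x)=\varphi(x)-\log x$ and $\Pi=(\nu/3)^3r_1r_2r_3$. Then

$$
E=\sum_i\delta(r_i)+3D(\nu/3)+\log\Pi.
$$

From $\log x\le x-1$ we get $3\log\big(\sum_ir_i/3\big)-\sum_i\log r_i\le\sum_iD(r_i)$. So (6) implies

$$
\log\Pi\ge-\tfrac12\min\Big\{\log\tfrac32,\ \sum_iD(r_i)\Big\}.
$$

We need two bounds on $\delta$. On $(0,5]$ we have $\delta(x)=D(x)-(x-1)^2/8$. The ratio

$$
\frac{D(x)}{(x-1)^2}=\int_0^1\frac{s\,ds}{1+s(x-1)}
$$

is decreasing and exceeds $0.259$ at $x=5/2$. Hence $\delta\ge0.51D$ on $(0,5/2]$.

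On $[5/2,5]$, the derivative $\delta'(x)=(x-1)(1/x-1/4)$ changes sign once, from positive to negative. Since $\delta(5/2)>0.30$ and $\delta(5)>0.39$, we have $\delta\ge0.3$ on this interval. In particular, $\delta\ge0$ on $(0,5]$.

**Case 1: $r_1\le5/2$.** Then $E\ge0.01\sum_iD(r_i)+3D(\nu/3)$.

**Case 2: $5/2<r_1\le5$.** Then $E\ge0.3-\frac12\log\frac32>0.09$.

**Case 3: $r_1>5$.** Here $\varphi(r_1)=2$. With $\kappa=\sqrt{3/8}$, the first inequality in (6) gives $\nu\ge\kappa/r_2+\kappa/r_3$. For $x\le5$,

$$
\varphi(x)+\kappa/x\ge\log x+\kappa/x\ge1+\log\kappa.
$$

The bound $\varphi(x)+\kappa/x\ge1+\log\kappa$ also holds for $x>5$, where $\varphi=2$. Therefore

$$
E\ge2+2(1+\log\kappa)-3=1-\log\tfrac83>0.019.\qquad∎
$$

### A.7 Proof of Theorem 3

The function $u^{L-1}(1-u)^{L+1}$ decreases to zero on $[\frac{L-1}L,1]$. Condition (3) says that $3^{L+1}\Lambda\le2/81$ for $L=2$, and $3^{L+1}\Lambda\le16/15625$ for $L=3$. So $u$ is well defined, with $u\ge2/3$ for $L=2$ and $u\ge4/5$ for $L=3$. Writing $\eta=1-u$, we have $\mu=\eta\,u^{(L-1)/(L+1)}$.

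Take every $W_l$ in (4) to be $u^{1/(L+1)}I_3$, padded with zeros. The resulting value is

$$
J_*=3\eta^2+3(L+1)u\eta.
$$

Now let $(W_0,\dots,W_L)$ be any minimizer of $J$, so that $J\le J_*$. Put $Z=W_1W_0$. By (1), $\|W_0\|_F^2+\|W_1\|_F^2\ge2\nu$.

**Two layers.** Given $X$, the unique optimal last layer is the ridge regression solution $W_2=(G+\mu I)^{-1}X^T$. This gives

$$
J\ge\sum_i\frac\mu{\mu+s_i^2}+2\mu\nu.
$$

Substitute $s_i=u^{2/3}y_i$ and $\nu=u^{2/3}v$. Since $J_*=3\eta+6u\eta$,

$$
0\ge\frac{J-J_*}{2u\eta}\ge\sum_i\frac{1-y_i^2}{2\big(y_i^2+\eta(1-y_i^2)\big)}+v-3.
$$

Each summand is non-increasing in $\eta$, and $\eta\le1/3$. Hence

$$
0\ge\sum_i\psi(y_i)+v-3,\qquad\psi(y)=\frac{3(1-y^2)}{2(1+2y^2)}.\tag{11}
$$

Suppose that $y_3^2<1/7$. Then $\psi(y_3)>1$. For all $y\ge0$,

$$
\psi(y)-(1-y)=\frac{(1-y)^2(1+4y)}{2(1+2y^2)}\ge0.
$$

Together with $v\ge y_1+y_2$ from Lemma 5, this makes the right-hand side of (11) positive, a contradiction. So $y_i^2\ge1/7$ for all $i$.

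The derivative of $\psi(y)+\log y$ is

$$
\frac{(4y^2-1)(y^2-1)}{y(1+2y^2)^2}.
$$

The function itself equals $1-\frac12\log7>0$ at $y=7^{-1/2}$ and vanishes at $y=1$. It is therefore positive on $[7^{-1/2},\infty)\setminus\{1\}$. By Lemma 5, $v-3\ge3\log(v/3)\ge\sum_i\log y_i$. Thus (11) forces $y_1=y_2=y_3=1$ and $J=J_*$.

It follows that $G=u^{4/3}I$, that $W_2$ is a positive multiple of $X^T$, and that $F=uI$. This gives DNC2 and DNC3.

**Three layers.** Here $\mu=\eta\sqrt u$ and $J_*=3\eta^2+12u\eta$. Let $A=\sigma(W_2X)$, so that $F=W_3A$, and let $v=\nu/\sqrt u$.

The matrix $X$ might have rank below three. For $\varepsilon>0$, let $Z_\varepsilon$ be $Z$ with the rows of $\varepsilon I_3$ appended. Lemma 8 gives a certificate $R_\varepsilon$ for $\sigma(Z_\varepsilon)$. Padding $w$ with zeros shows that it is also a certificate for $X$.

Let $\rho_1,\rho_2,\rho_3$ be the eigenvalues of $\sqrt u\,R_\varepsilon$, and let $v_\varepsilon=\|Z_\varepsilon\|_*/\sqrt u$. The numbers $\rho_1,\rho_2,\rho_3,v_\varepsilon$ satisfy (6), and $v_\varepsilon\to v$ as $\varepsilon\to0$.

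Let $\bar R$ have the same eigenvectors as $R_\varepsilon$ and eigenvalues $\bar\rho_i/\sqrt u$, where $\bar\rho_i=\min\{\rho_i,5\}$. Lowering eigenvalues preserves the certificate property. Applying this property to the rows of $W_2$ gives $\|A\bar R\|_F\le\|W_2\|_F$, and so

$$
\|W_2\|_F^2+\|W_3\|_F^2\ge2\|W_3\|_F\|A\bar R\|_F\ge2\langle\bar R,F\rangle.
$$

Completing the square in $F$,

$$
J\ge\|F-I\|_F^2+2\mu\langle\bar R,F\rangle+2\mu\nu\ge\sum_i\big(2\eta\bar\rho_i-\eta^2\bar\rho_i^2\big)+2u\eta v.
$$

Subtract $J_*$ and use $\eta/(2u)\le1/8$:

$$
0\ge\frac{J-J_*}{2u\eta}\ge\sum_i\Big[(\bar\rho_i-1)-\frac\eta{2u}(\bar\rho_i-1)^2\Big]+v-3\ge\sum_i\varphi(\rho_i)+v-3.
$$

By Lemma 9,

$$
\frac1{100}\min\Big\{1,\ D(v_\varepsilon/3)+\sum_iD(\rho_i)\Big\}\le v_\varepsilon-v\longrightarrow0.
$$

Therefore $v=3$ and $\rho_i\to1$ for each $i$. Since $G\preceq R_\varepsilon^{-2}$, we conclude that

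$$
\nu=3\sqrt u,\qquad G\preceq uI.
$$

It follows that

$$
\sqrt u\,\|W_3\|_F\|W_2\|_F\ge\|W_3\|_F\|W_2X\|_F\ge\|W_3\|_F\|A\|_F\ge\operatorname{tr}F,\tag{12}
$$

and hence

$$
J\ge\|F-I\|_F^2+2\eta\operatorname{tr}F+6u\eta=\|F-uI\|_F^2+J_*.
$$

So $J=J_*$, $F=uI$, and all three inequalities in (12) are equalities. We read off their consequences.

- The third gives $W_3=\kappa A^T$ for some $\kappa>0$, and then $A^TA=(u/\kappa)I$. This is DNC3 for $W_3$ and DNC2 for $\sigma(H_3)$.
- The second gives $W_2X=A$, which is DNC2 for $H_3$.
- The first, together with $XX^T\preceq uI$, gives $W_2XX^T=uW_2$. Thus $AG=uA$. As $A$ has rank three, $G=uI$, which is DNC2 for $\sigma(H_2)$.

Finally, $W_2=AX^T/u$. The columns of $A$ are non-negative and orthogonal, so each row of $A$ has at most one non-zero entry. Each row of $W_2$ is therefore a multiple of a column of $X$, which is DNC3 for $W_2$.

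**Arbitrary $n$.** Take a global minimizer of (2). By Lemma 4, the conclusions above hold for every choice of one sample per class.

Suppose that some class, say the first, contains two different features. They must be $h$ and $-h$. Fix one sample from each other class, with activations $x_2,x_3$ after the first ReLU. By DNC2, both $x=\sigma(W_1h)$ and $x'=\sigma(-W_1h)$ are orthogonal to $x_2$ and $x_3$. They are also orthogonal to each other, as their supports are disjoint.

By DNC3 for the choice containing $h$, the rows of $W_2$ lie in $\operatorname{span}(x,x_2,x_3)$. Hence $W_2x'=0$, and the output on $-h$ is zero. This contradicts $F=uI$ for the choice containing $-h$.

So DNC1 holds for $H_1$, and therefore at every layer. DNC2, DNC3 and $H_{L+1}=uY$ follow from the reduced problem. The optimal value is $J_*/6=\frac12(1-u)(1+Lu)$. ∎

## Appendix B. Stronger regularization, more classes and more layers

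We prove Proposition 10. By Lemma 4, it suffices to work with $J$. For $y\ge0$, let

$$
\Phi(y)=(1-y)^2+(L+1)\mu\,y^{2/(L+1)}.
$$

**The cost of a collapsed point.** Suppose that $\sigma(H_l)$ has orthogonal columns of norm $a_l>0$ for $2\le l\le L$, and put $y=a_{L+1}=\|F\|_F/\sqrt K$. By (1),

$$
\|W_1\|_F\|W_0\|_F\ge\|H_2\|_*\ge\langle\sigma(H_2)/a_2,H_2\rangle=Ka_2.
$$

Also $a_l\|W_l\|_F\ge\sqrt K\,a_{l+1}$ for $2\le l\le L$. Multiplying these bounds gives $\prod_l\|W_l\|_F\ge K^{(L+1)/2}y$. By AM–GM and the triangle inequality, $J\ge K\Phi(y)$.

The function $(2-y)y^{(L-1)/(L+1)}$ is maximized at $y=(L-1)/L$. Evaluating it there shows that $\Phi(y)>1$ for all $y>0$ exactly when $\Lambda>\Lambda_*$. In that case every collapsed point has $J>K$; when $y=0$, this holds because its penalty is positive. The origin has $J=K$, which proves (a).

**A criterion for (b) and (c).** By (a), we may assume that $\Lambda\le\Lambda_*$. Then $\Phi$ has a global minimizer $y_*>0$. Suppose that some network on $k\le K$ classes has output $I_k$ and

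$$
P:=\prod_{l=0}^L\|W_l\|_F^2<k^{L+1}.
$$

Rescale its matrices to have equal norms and output $y_*I_k$. Its contribution to $J$ is then less than $k\Phi(y_*)$. Give each remaining class its own chain of single neurons with weights $y_*^{1/(L+1)}$. The resulting block-diagonal network has $J<K\Phi(y_*)$, so it beats every collapsed point.

**Part (b).** Take $k=8$. Let $z_1,\dots,z_4\in\{\pm1\}^8$ be orthogonal to each other and to $\mathbf 1_8$, for example four non-constant columns of the Sylvester–Hadamard matrix. Let $X$ have the eight non-negative columns $(\mathbf 1_8\pm z_j)/4$. Its non-zero singular values are $2,1,1,1,1$. By (1), $X=W_1W_0$ with $\|W_1\|_F\|W_0\|_F=6$.

Form $W_2$ by stacking the orthogonal projection onto the range of $X$ on top of the eight rows $\pm z_j^T/2$, ordered as the columns of $X$. Then $\|W_2\|_F^2=5+16=21$, and $\sigma(W_2X)$ is $X$ stacked on $I_8$. Let $W_3$ be the pseudoinverse of this matrix, so that

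$$
\|W_3\|_F^2=\operatorname{tr}(X^TX+I)^{-1}=\tfrac15+\tfrac42+3=\tfrac{26}5.
$$

Then $P=36\cdot21\cdot\frac{26}5=3931.2<8^4$. With the remaining classes added, the widths are at most $K$, $K$ and $K+8$.

**Part (c).** Take $k=3$, $W_2=\dots=W_{L-2}=I_2$, and

$$
W_1W_0=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\quad W_{L-1}=\begin{pmatrix}1&-1\\\frac12&\frac12\\-1&1\end{pmatrix},\quad W_L=\begin{pmatrix}1&0&0\\-\frac12&1&-\frac12\\0&0&1\end{pmatrix}.
$$

The output is $I_3$, and (1) allows $\|W_1\|_F\|W_0\|_F=1+\sqrt3$. For $L\ge4$,

$$
P=(1+\sqrt3)^2\cdot2^{L-3}\cdot\tfrac92\cdot\tfrac72<118\cdot2^{L-3}<3^{L+1}.\qquad∎
$$
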